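# A JOINT PRIOR DISTRIBUTION GIVING CONSERVATIVE, NEARLY OPTIMUM CONFIDENCE BOUNDS ON THE RELIABILITY OF AN EXPONENTIAL SERIES SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A series system has $k$ independent subsystems with exponential failure times, and the $j$th is tested until $r_j$ failures occur. Mann and Fertig found that no choice of subsystem priors, made without the data, reproduces the optimum (uniformly most accurate unbiased) confidence bound on system reliability. We ask whether a prior can always err on the safe side of the optimum, with a loss that does not grow with $k$.

When every $r_j\ge 2$, one can. We give an explicit improper joint prior, depending on the $r_j$ but not on the data, whose Bayes bound is conservative at every confidence level. For every data set, its level $1-\alpha$ upper bound on the system failure rate exceeds the optimum by at least zero and at most $2\ln(8/\alpha)$ divided by the smallest total time on test.

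Dependence in the prior is essential. Among independent subsystem priors that allow arbitrarily small failure rates and are conservative at every level, the fiducial prior is best. For many identical subsystems with $r\ge2$ failures each, it overstates the failure rate by a factor tending to $r/(r-1)$. For the joint prior the factor tends to one.

The proofs rest on an exact mixture formula for the optimum bound. The formula also shows that the gamma convolution having the Mann–Grubbs mean and variance gives a conservative bound.

## BACKGROUND AND APPROACH

### Review of Earlier Work

For an exponential series system with fixed numbers of failures, the optimum confidence bound is due to Lentner and Buehler [6] and El Mawaziny [2]. A large-sample approximation is given in [3], and other exact bounds in [8] and [15].

Mann [9] used the optimum bound as a standard for judging the priors employed in Monte Carlo reliability assessment. The fiducial prior gave a lower reliability bound than the optimum in all 156 cases examined, while the uniform prior on subsystem reliability was sometimes liberal. Saunders [16] had observed that such Bayes bounds change with the way a system is divided into subsystems. Fertig [5] proved that no subsystem priors independent of the data yield the optimum.

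Attention then turned to approximations that use the data. Mann and Grubbs [11, 12] and Mann [10] fit a chi-square law to two moments. In their simplified form, these moments amount to removing one failure from every subsystem and restoring one to the subsystem with the least time on test. A recent review [7] still treats the finite-sample coverage of such approximations as a separate question. Probability matching priors [13] may make the subsystems dependent, but their guarantees are asymptotic.

The device of adding one extreme observation also appears in the intervals of Fay and Feuer [4] for Poisson sums, and in Gaffke's bound for a mean, proved valid by Vlassis and Thomas [18]. Taraldsen [17] has proved the Behrens–Fisher fiducial interval conservative. These results concern other sampling models and are not used here. We know of no earlier prior for the present model that is conservative in finite samples and stays close to the optimum uniformly in $k$.

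### The Problem of Choosing a Prior

Let $G_a$ denote a gamma variable with shape $a$ and unit scale, with $G_0=0$. Gamma variables appearing in a sum are independent. The total times on test $Z_1,\dots,Z_k$ are independent, and $\lambda_jZ_j$ is distributed as $G_{r_j}$. Their observed values are $z_j$, the least being $z_{(1)}$ and the greatest $z_{(k)}$. Put

$$n_j=r_j-1,\qquad \Lambda=\sum_j\lambda_j,\qquad Y=\sum_j G_{n_j}/z_j .$$

The reliability at mission time $t_m$ is $e^{-\Lambda t_m}$, so we work with upper bounds on $\Lambda$. A bound is *valid* at level $1-\alpha$ if it falls below $\Lambda$ with probability at most $\alpha$ for every $\lambda$.

The optimum bound conditions on the differences of the $Z_j$. These confine the data to the line $(z_1+s,\dots,z_k+s)$. When $\Lambda=\phi$, the conditional density of $s$ is

$$p(s)\propto e^{-\phi s}\prod_j(z_j+s)^{n_j},\qquad s>-z_{(1)} .\tag{1}$$

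Let $S_0(\phi)=\int_0^\infty p(s)\,ds$. This function decreases continuously from 1 to 0, and $S_0(\Lambda)$ is uniformly distributed. The optimum bound $\phi_0(\alpha)$ solves $S_0(\phi)=\alpha$; this is Eq. (1) of [9].

By a *prior* we mean a measure $\pi$ on $(0,\infty)^k$ whose posterior is proper for all $z$. It may be improper and may depend on $k$ and the $r_j$, but not on $z$. Write $S_\pi(\phi)$ for the posterior probability that $\Lambda>\phi$. The Bayes bound is

$$\phi_\pi(\alpha)=\inf\{\phi:S_\pi(\phi)\le\alpha\}.$$

If $S_\pi\ge S_0$ for all data, then $\phi_\pi\ge\phi_0$, and the Bayes bound is valid at every level. The fiducial prior $\prod_j\lambda_j^{-1}$ gives $\Lambda$ the posterior law of $\sum_jG_{r_j}/z_j$. We denote its bound by $\phi_F$.

The priors in [5] and [9] make the subsystems independent, and the aim there was equality with $S_0$. We drop both requirements, and ask for $S_\pi\ge S_0$ with a loss that does not grow with $k$.

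Three standard facts will be used [1, 14]:

- A sum of independent exponential variables has a log-concave density.
- A log-concave density has a log-concave survival function.
- A nonnegative variable with a log-concave density has variance at most the square of its mean.

## RESULTS OF INVESTIGATION

### A Mixture Formula for the Optimum Bound

For fixed $z$ and $\phi>0$, define

$$g_j=\frac1{p(0)}\iint_{-z_{(1)}<s<0<t}\frac{(t-s)\,p(s)\,p(t)}{(z_j+s)(z_j+t)}\,ds\,dt>0.\tag{2}$$

**THEOREM 1:** If every $r_j\ge2$, then $\sum_jn_jg_j=1$ and

$$S_0(\phi)=\sum_j n_jg_j\,P(Y+G_1/z_j>\phi).\tag{3}$$

For all $r_j\ge1$,

$$P(Y+G_1/z_{(k)}>\phi)\le S_0(\phi)\le P(Y+G_1/z_{(1)}>\phi).\tag{4}$$

**PROOF:** Let the $n_j$ be any positive real numbers. Let $f$ be the density of $Y$, put $Q=P(Y>\phi)$, and define

$$b_j=\frac1{f(\phi)}\int_0^\phi e^{-z_jx}f(\phi-x)\,dx .$$

Then

$$P(Y+G_1/z_j>\phi)=Q+f(\phi)b_j.\tag{5}$$

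Replace every $z_j$ by $z_j+s$, and let $Q(s)$ be the resulting value of $Q$. The density of $Y$ becomes

$$f_s(y)=f(y)e^{-sy}\prod_j(1+s/z_j)^{n_j}.\tag{6}$$

Hence $b_j$ does not depend on $s$, and $f_s(\phi)=Cp(s)$ for a constant $C$.

The derivative in $z$ of the density of $G_n/z$ is $n/z$ times the difference of the densities of $G_n/z$ and $G_{n+1}/z$. With (5), this gives

$$-Q'(s)=Cp(s)\sum_j\frac{n_jb_j}{z_j+s}.$$

The function $Q(s)$ falls from 1 to 0 on $(-z_{(1)},\infty)$. Put $\gamma_j=\int p(s)(z_j+s)^{-1}ds$. Integration over the whole interval, and then over $(0,\infty)$, yields

$$1=C\sum_jn_jb_j\gamma_j,\qquad Q=C\sum_jn_jb_j\int_0^\infty\frac{p(t)}{z_j+t}\,dt .$$

Also,

$$\int_0^\infty p(t)\Big[\gamma_j-\frac1{z_j+t}\Big]dt=p(0)g_j.\tag{7}$$

To see this, write the left side as a double integral of $p(s)p(t)\,[(z_j+s)^{-1}-(z_j+t)^{-1}]$. The part with $s>0$ vanishes by antisymmetry.

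Multiply the first of the two integrated equations by $S_0(\phi)$ and subtract the second. Since $Cp(0)=f(\phi)$, we obtain

$$S_0(\phi)-Q=f(\phi)\sum_jn_jg_jb_j.\tag{8}$$

Now $p'/p=\sum_jn_j/(z_j+s)-\phi$, and $p$ vanishes at both ends of its range. Thus $\sum_jn_j\gamma_j=\phi$, and (7) gives

$$p(0)\sum_jn_jg_j=-\int_0^\infty p'(t)\,dt=p(0).$$

Together with (5) and (8), this proves (3). The inequalities (4) follow at once. They extend to $n_j=0$ because all three members are continuous as $n_j\downarrow0$. Q.E.D.

The optimum therefore adds one failure to $Y$, whereas the fiducial posterior $Y+\sum_jG_1/z_j$ adds $k$. For $k\ge2$ we have $\phi_F>\phi_0$ for every data set and level, which accounts for the 156 cases of [9].

By (4), the upper percentage points of $Y+G_1/z_{(1)}$ are valid bounds. The mean and variance of this variable,

$$\sum_j n_j/z_j+1/z_{(1)}\qquad\text{and}\qquad\sum_j n_j/z_j^2+1/z_{(1)}^2,$$

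are the simplified moments of [10, 12].

A chi-square law fitted to these moments does not inherit the guarantee. Take $k=2$ and $r_1=1$, and let first $r_2$ and then $\lambda_2$ tend to infinity. The fitted law becomes normal, and its 95 percent point minus $\lambda_2$ tends to $2.645/Z_1$. The error probability therefore tends to $e^{-2.645}=0.071$.

Theorem 1 does not itself supply a prior, since the weights in (3) and the index of $z_{(1)}$ depend on the data.

### Study of Independent Subsystem Priors

**THEOREM 2:** Let $k\ge2$, and let $\pi=\pi_1\times\dots\times\pi_k$ be a prior in which each $\pi_j$ gives positive mass to every interval $(0,\varepsilon)$.

(a) If its Bayes bound is valid at every level, then $\phi_\pi(\alpha)\ge\phi_F(\alpha)$ for all $z$ and $\alpha$.

(b) Suppose $\pi_j$ has the conjugate density $\lambda^{\nu_j-1}e^{-\tau_j\lambda}$, with $\nu_j>-r_j$ and $\tau_j\ge0$. Then the bound is valid at a given level if and only if every $\tau_j=0$ and every $\nu_j\ge0$.

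**PROOF:** Let $V_j(x;\zeta)$ be the posterior probability that $\lambda_j>x$ when $z_j=\zeta$. It is nonincreasing in $\zeta$. Because $\pi_j$ has mass near zero, it tends to zero as $\zeta\to\infty$ for each $x>0$. We claim that validity at level $1-\alpha$ implies

$$V_j(x;\zeta)\ge\alpha\quad\text{whenever}\quad P(G_{r_j}>x\zeta)>\alpha.\tag{9}$$

Suppose this fails for $j=1$. Choose $x'>x$ with $P(G_{r_1}>x'\zeta)>\alpha$. Let $\lambda_1=x'$ and let all other rates equal $\varepsilon$. On the event $Z_1\ge\zeta$,

$$S_\pi(x')\le V_1(x;\zeta)+\sum_{j\ge2}V_j\Big(\frac{x'-x}{k-1};Z_j\Big).$$

The first term is less than $\alpha$, and the sum tends to zero in probability as $\varepsilon\to0$. Since $P(Z_1\ge\zeta)>\alpha$, for small $\varepsilon$ the event $\phi_\pi(\alpha)\le x'<\Lambda$ has probability greater than $\alpha$. This contradiction proves (9).

If (9) holds for every $\alpha$, each subsystem posterior is stochastically at least as large as $G_{r_j}/z_j$. The posteriors are independent, so (a) follows.

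In (b), the posterior is that of $G_{r_j+\nu_j}/(\zeta+\tau_j)$. Letting $\zeta\to0$ in (9), with $x\zeta$ small and fixed, forces $\tau_j=0$. Letting $x\zeta$ increase to the upper $\alpha$ point of $G_{r_j}$ then forces $\nu_j\ge0$. The converse follows from (4). Q.E.D.

The uniform prior on subsystem reliability has $\tau_j=t_m$, so it is valid at no level.

### Construction of a Joint Prior

Allowing dependence does not make exact equality possible. For fixed $\phi$, any $S_\pi$ is real-analytic in $z$, being a ratio of Laplace transforms. Where $z_j$ is least, $S_0=A/C_j$, where $A$ and $C_j$ are the integrals of the right side of (1) from $0$ and from $-z_j$. These are polynomials in $z$ multiplied by exponentials. If $k\ge2$ and $S_\pi\equiv S_0$, analytic continuation gives $C_1\equiv C_2$. This is false when $z_1<z_2$ are the two least times. Thus Fertig's conclusion extends to joint priors, and we seek an inequality.

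Suppose every $r_j\ge2$, and define

$$\pi_*(\lambda)=\Big(\prod_{j=1}^k\lambda_j^{-2}\Big)\sum_{j=1}^k\frac{\lambda_j^3}{r_j(r_j+1)}.\tag{10}$$

For comparison, $\prod_j\lambda_j^{-2}\,(\sum_j\lambda_j^2/r_j)^{1/2}$ solves the first-order matching equation of [13] for $\Lambda$.

The posterior under (10) is easy to sample. Choose an index $J$ with $P(J=j)$ proportional to $n_j/z_j^3$. Draw $\lambda_J=G_{r_J+2}/z_J$, and draw $\lambda_j=G_{r_j-1}/z_j$ for $j\ne J$. This follows from the formula $EG_n^3=n(n+1)(n+2)$. The posterior tail of $\Lambda$ is therefore

$$S_*(\phi)=P(Y+G_3/z_J>\phi).$$

Let $\phi_*(\alpha)$ be the corresponding bound.

**THEOREM 3:** If every $r_j\ge2$, then for all $k$, all data, and all $0<\alpha<1$,

$$\phi_0(\alpha)\le\phi_*(\alpha)\le\phi_0(\alpha)+\frac{2\ln(8/\alpha)}{z_{(1)}}.\tag{11}$$

In particular, $\phi_*$ is valid at every level.

**PROOF:** Steps 1–4 show that $S_*(\phi)\ge S_0(\phi)$. Step 5 proves the upper estimate.

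*Step 1. Reduction to pairs of subsystems.* Put

$$B_j=\frac1{f(\phi)}\int_0^\phi\Big(1+z_jx+\frac{z_j^2x^2}2\Big)e^{-z_jx}f(\phi-x)\,dx\ \ge\ b_j .$$

Then $P(Y+G_3/z_j>\phi)=Q+f(\phi)B_j$. By (8) and $\sum_jn_jg_j=1$, the difference $S_*-S_0$ is a positive multiple of

$$\sum_{i,j}n_in_j\,z_i^{-3}g_j\,(B_i-b_j).$$

Terms with $z_i=z_j$ are nonnegative. For $z_i<z_j$, the terms $(i,j)$ and $(j,i)$ sum to a positive multiple of

$$\rho\,(B_i-b_j)+B_j-b_i,\qquad\text{where }\rho=\frac{z_j^3g_j}{z_i^3g_i}.$$

Since $B_j\ge b_j$ and $b_i>b_j$, it is enough to show that

$$\rho\cdot\frac{B_i-b_j}{b_i-b_j}\ge1.\tag{12}$$

Both factors are unaffected by the unit of time. We may therefore take $z_i=1$ and $z_j=1+d$, with $d>0$. Write $b=b_i$.

*Step 2. The second factor in (12).* Write $Y=Y'+G_1$, where $Y'$ is obtained by reducing $n_i$ by one. Since $Y'$ still contains $G_{n_j}/z_j$, it has a log-concave density $f_1$. Let $X$ have the log-concave density

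$$e^{-x}f_1(\phi-x)/f(\phi),\qquad 0<x<\phi,$$

and let $M(u)=Ee^{uX}$. On this interval $P(X>x)=e^{-x}f(\phi-x)/f(\phi)$. Hence

$$b=EX,\qquad b_j=\frac{1-M(-d)}d,\qquad B_i=E\Big(X+\frac{X^2}2+\frac{X^3}6\Big)\ge b+\frac{b^2}2+\frac{b^3}6 .$$

The functions $m=M'/M$ and $m'$ are the mean and variance of an exponential tilt of $X$. The tilt is again log-concave, so $m'\le m^2$. Thus $u+1/m(u)$ is nondecreasing, and it equals $1/b$ at zero. It follows that

$$(1-bu)M(u)\ \text{ is nondecreasing for }u\le0\text{ and nonincreasing for }0\le u<1/b.\tag{13}$$

In particular $M(-d)\le1/(1+bd)$, and so $b_i-b_j\le b^2d/(1+bd)$. Set

$$c=\frac12+\frac b6,\qquad a=1+bc .$$

Then

$$\frac{B_i-b_j}{b_i-b_j}=1+\frac{B_i-b_i}{b_i-b_j}\ge1+c\Big(b+\frac1d\Big)=a+\frac cd.\tag{14}$$

*Step 3. The factor $\rho$.* Put $h(u)=p(u-1)/u$ for $u>1-z_{(1)}$, and $h(u)=0$ otherwise. Note that $1-z_{(1)}\ge0$. Let $(U,V)$ have density proportional to $(v-u)h(u)h(v)$ on $0<u<1<v$. By (2),

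$$\rho=(1+d)^3\,E\Big[\frac U{U+d}\cdot\frac V{V+d}\Big]\ge(1+d)^2\,E\frac U{U+d}.$$

The density of $U$ is proportional to $h(u)(\bar v-u)$, for a constant $\bar v>1$.

Apply (6) to $Y'$, with $s=u-1$, and integrate over $0<y<\phi$. This shows that $h(u)M(u)$ is a constant multiple of the probability that $Y'\le\phi$ when all the $z_l$ are increased by $s$. Therefore $h(u)M(u)$ is nondecreasing.

Let $W$ have density proportional to $(1-u)(1-bu)$ on $0<u<\min(1,1/b)$. On this interval, the ratio of the density of $U$ to that of $W$ is proportional to

$$h(u)M(u)\cdot\frac1{(1-bu)M(u)}\cdot\frac{\bar v-u}{1-u}.$$

Each factor is nondecreasing, the middle one by (13). Beyond the interval the density of $W$ vanishes. Hence $U$ is stochastically at least as large as $W$.

The size-biased density of $W$ is the Beta$(2,2)$ density times a nonincreasing function, so $EW^2/EW\le1/2$. By the Cauchy–Schwarz inequality,

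$$\rho\ge(1+d)^2E\frac W{W+d}\ge\frac{(1+d)^2(EW)^2}{EW^2+d\,EW}\ge\frac{(1+d)^2}{d+1/2}\,EW\ge\Big(d+\frac32\Big)EW.\tag{15}$$

*Step 4. Comparison.* If $b\le1$, direct integration gives $1/EW=3+b/(2-b)\le3+b$. If $b\ge1$, then $bW$ has a density of the same form with $1/b$ in place of $b$, so $1/EW\le1+3b$.

On the other hand, $6ac=(3+b)(1+b/2+b^2/6)\ge(1+b)^2$. Consequently

$$\Big(d+\frac32\Big)\Big(a+\frac cd\Big)\ge\frac{3a}2+c+\sqrt{6ac}\ge3+\frac{23}{12}b+\frac14b^2 .$$

The last expression exceeds $3+b$. It also exceeds $1+3b$, since $2-\frac{13}{12}b+\frac14b^2$ has negative discriminant. It therefore exceeds $1/EW$. With (14) and (15), this proves (12).

*Step 5. The upper estimate.* Let $y$ be the upper $\alpha$ point of $Y$. By (4), $y\le\phi_0(\alpha)$. Since the survival function of $Y$ is log-concave, there is an $\eta>0$ such that

$$P(Y>y+x/z_{(1)})\le\min(1,\alpha e^{-\eta x})\quad\text{for all real }x.$$

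Take $\kappa=2\ln(8/\alpha)$, so that $Ee^{(G_3-\kappa)/2}=\alpha$. Because $z_J\ge z_{(1)}$,

$$S_*(y+\kappa/z_{(1)})\le E\min\big(1,\alpha e^{\eta(G_3-\kappa)}\big).$$

If $\eta\ge1/2$, the minimum is at most $e^{(G_3-\kappa)/2}$. If $\eta<1/2$, Jensen's inequality bounds the expectation by $\alpha^{1+2\eta}$. In both cases the expectation is at most $\alpha$. Q.E.D.

### Behavior for Many Subsystems

**THEOREM 4:** Let all $k$ subsystems have the same fixed failure rate $\lambda$ and the same fixed number of failures $r\ge2$. Fix $\alpha$ and let $k\to\infty$. Then, in probability,

$$\phi_*(\alpha)/\Lambda\to1,\qquad\phi_F(\alpha)/\Lambda\to r/(r-1).$$

Moreover, $P\{\phi_*(\alpha)<\Lambda\}\to\alpha$.

**PROOF:** We have $E(1/Z_j)=\lambda/(r-1)$. Apply the law of large numbers jointly to the data and the gamma variables. It gives $Y/k\to\lambda$ and $k^{-1}\sum_jG_r/Z_j\to r\lambda/(r-1)$. Also $1/(kZ_{(1)})\to0$. The two posterior laws of the average rate thus concentrate at these limits, and the first two statements follow.

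Next, $\max_jZ_j^{-2}/\sum_jZ_j^{-2}\to0$ in probability. For $r\ge3$ this holds because $EZ_j^{-2}$ is finite. For $r=2$, the maximum is of order $k$ in probability, while the sum divided by $k$ tends to infinity.

Given the data, $Y$ is therefore asymptotically normal by Lyapunov's theorem, and $G_3/Z_{(1)}$ is negligible beside its standard deviation. Both $S_0(\phi)$ and $S_*(\phi)$ lie between $P(Y>\phi)$ and $P(Y+G_3/Z_{(1)}>\phi)$. Hence $S_*(\Lambda)-S_0(\Lambda)\to0$ in probability. Since $S_0(\Lambda)$ is uniform, the last statement follows. Q.E.D.

By Theorem 2(a), the independent priors covered there cannot improve on the factor $r/(r-1)$, even if they are chosen anew for each $k$.

When all $z_j$ equal $z$, the comparison is explicit. Put $N=\sum_jn_j$. The optimum, joint-prior, and fiducial bounds are then percentage points of $G_{N+1}/z$, $G_{N+3}/z$, and $G_{N+k}/z$. For example, take 25 subsystems with three failures each, and choose $t_m$ so that the optimum 90 percent bound on reliability is 0.800. The joint prior gives 0.794 and the fiducial prior 0.727. With equal times the joint prior is the better of the two exactly when $k\ge4$.

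### Scope of the Results

The cube in (10) cannot simply be replaced by a square. The prior $\prod_j\lambda_j^{-2}\sum_j\lambda_j^2/r_j$ has the posterior $Y+G_2/z_J$, with $P(J=j)$ proportional to $n_j/z_j^2$. Take $k=2$ and

$$n_1=1,\quad z_1=4,\quad n_2=n,\quad z_2=\sqrt n,\quad\phi=\sqrt n+4 .$$

As $n\to\infty$, the density (1) tends to $(4+s)e^{-(4+s)^2/2}$, so $S_0\to e^{-8}$. With $\xi$ an independent standard normal variable, the posterior tail tends to

$$\tfrac{16}{17}P(\xi+G_1/4>4)+\tfrac1{17}P(\xi+G_3/4>4)=P(\xi>4)+e^{-8}\Big(\frac12+\frac{4+4/\sqrt{2\pi}}{17}\Big).$$

This is less than $0.93\,e^{-8}$, so the left inequality of (11) fails for that prior.

Subsystems tested to a single failure may be given the fiducial prior, with (10) used for the others. The bound remains valid. If a single-failure subsystem has the least time on test, the posterior dominates $Y+G_1/z_{(1)}$, and (4) applies. Otherwise $S_0$ is unchanged by deleting those subsystems, and Theorem 3 applies. The upper estimate in (11) is not claimed in this case.

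All the guarantees above concern series systems tested to fixed numbers of failures. Whether a comparable prior exists for fixed test times, or for the logically complex systems that motivated [9], remains open.
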